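# Degrees of Freedom of Convex Regularized Least Squares to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degrees of freedom is meant to count parameters, yet for nonlinear estimators in high dimensions the known formulas come with error bounds that grow with the sample size $n$. Patil, Du and Tibshirani (2024) gave such formulas, with error $o(n)$, for the fixed-X and random-X degrees of freedom of least squares with a separable convex penalty and Gaussian features. We prove that the error is bounded, compute its limit, and establish a complete asymptotic expansion in integer powers of $1/n$. The penalty need not be smooth or strongly convex, so the lasso is included. We assume that the signal and noise have all moments and, when there are at least as many features as samples, that the penalty is coercive. Without the last condition, even the first-order formula can fail.

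## 1 Introduction

Degrees of freedom expresses the complexity of a prediction method as a number of parameters. The classical version does so through fixed-X optimism (Efron, 1986). Patil, Du and Tibshirani (2024), henceforth PDT, introduced a version based on random-X optimism. Both assign exactly $p$ to least squares on $p<n$ well-specified Gaussian features.

For nonlinear estimators, much less precision is available. The most general theorem of PDT (their Section 5.5) treats least squares with a separable convex penalty, and identifies the limit of degrees of freedom divided by $n$. This leaves the count itself undetermined up to $o(n)$. Concentration inequalities cannot bring the error below order $\sqrt n$, because the conditional optimism fluctuates on the scale $n^{-1/2}$ even for least squares.

Degrees of freedom is defined through an expectation, however, and the fluctuations largely cancel. We show that
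$$\mathrm{df}=n\cdot(\text{first-order formula})+c_0+\frac{c_1}{n}+\frac{c_2}{n^2}+\cdots,$$
with $c_0$ explicit. Kinks in the penalty produce no fractional powers of $n$.

### 1.1 Summary and outline

**An expansion to all orders.** Section 2 sets up the problem. Theorem 2 in Section 3 gives the expansion for fixed-X, emergent random-X and intrinsic random-X degrees of freedom.

**The constant term.** Theorem 3 expresses $c_0$ through a scalar denoising problem. Including it reduces the error from $o(n)$ to $O(1/n)$.

**The role of coercivity.** Proposition 4 shows that if $p\ge n$ and the penalty is minimized on a half-line, then random-X degrees of freedom equals $n-1$, whatever the first-order formula predicts.

**Case studies.** Section 4 treats nonnegative least squares, ridge regression and the lasso. The appendix contains the proofs.

### 1.2 Related work

**Exact asymptotics.** The first-order theory comes from Bayati and Montanari (2012) and Thrampoulidis, Abbasi and Hassibi (2018). For the lasso, Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023) give nonasymptotic versions. The latter bound deviations of size $t$ by $Ct^{-2}e^{-cnt^4}$, which amounts to about $n^{3/4}$ parameters. Han and Shen (2023) and Zhang et al. (2026) extend first-order theory to non-Gaussian features, and Bellec (2026) compares data-driven risk estimates for general strongly convex penalties.

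Finer results exist for linear smoothers. The constant term for ridge regression follows from Bai and Silverstein (2004), and Cheng (2026) gives sharp rates for spectral filters. We know of no earlier constant term, or higher expansion, for the lasso or a general convex penalty in the proportional regime.

**Methods.** We compute the density of the estimator by the Kac–Rice method. This was used for M-estimators by Skovgaard (1990), and in high dimensions by Asgari, Montanari and Saeed (2025). Zhou (2014) derives a related density for the lasso. We combine it with Edgeworth expansions for smooth test functions (Götze and Hipp, 1978).

To identify the constant we randomize the sample size, as in de-Poissonization (Jacquet and Szpankowski, 1998). A Poisson determinant identity of the kind used by Dereziński, Liang and Mahoney (2020) then leads to the auxiliary problem of Gordon (1988). There we use the usual second-order bias calculation (Rilstone, Srivastava and Ullah, 1996). The density computations are proved below as tools, and we claim no priority for them. Our contribution is the expansion.

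## 2 Preliminaries

### 2.1 Degrees of freedom

Let $X\in\mathbb R^{n\times p}$ have i.i.d. $N(0,1/n)$ entries, let $\gamma=p/n$, and let $y=X\beta+\varepsilon$. The entries of $\beta$ are i.i.d. from a law $F$. Those of $\varepsilon$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $X,\beta,\varepsilon$ are independent. Given $\lambda>0$ and a closed convex $\mathrm{reg}:\mathbb R\to[0,\infty]$ that is finite at more than one point, take any measurable choice of
$$\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\sum_{j=1}^p\mathrm{reg}(b_j),\qquad r=y-X\hat\beta. \tag{1}$$

Expectations are over $X$, $\beta$ and $\varepsilon$. The random-X optimism is
$$\mathrm{opt}=\mathbb E\big[\sigma^2+\|\hat\beta-\beta\|^2/n-\|r\|^2/n\big].$$
Let $\omega_n(x)$ be the root $d\in[0,n-1]$ of $x=d/n+d/(n-1-d)$, and let $\omega(x)=\lim_n\omega_n(x)/n=1+x/2-\sqrt{1+x^2/4}$. Put
$$\mathrm{df}_F=n-\mathbb E[\varepsilon^\top r]/\sigma^2,\qquad \mathrm{df}_R=\omega_n(\mathrm{opt}/\sigma^2).$$
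The first is the covariance definition of fixed-X degrees of freedom, averaged over $X$ and $\beta$. The second is the emergent random-X degrees of freedom of PDT. Their intrinsic version $\mathrm{df}_R^{\,i}$ is the special case of $\mathrm{df}_R$ with $\beta=0$ and Gaussian noise.

### 2.2 First-order theory

Let $\mathrm{prox}(x;\mu)$ minimize $(x-z)^2/2+\mu\,\mathrm{reg}(z)$ over $z$. Take independent $B\sim F$ and $g\sim N(0,1)$. For $\vartheta=(\tau,\theta)\in(0,\infty)^2$ and $\mu=\lambda/\theta$, define
$$u=\mathrm{prox}(B+\tau g;\mu)-B,\quad m=u/\tau,\quad q=g-m,\quad \iota=\mathrm{prox}'(B+\tau g;\mu),$$
$$\Psi(\vartheta)=\big(\sigma^2/\tau^2+\gamma\,\mathbb E m^2,\ \ \theta+\gamma\,\mathbb E gm\big).$$
Stein's lemma gives $\mathbb E gm=\mathbb E\iota$, so the nonlinear system of PDT reads
$$\Psi(\vartheta)=(1,1). \tag{2}$$
Their theorem states that $\mathrm{df}_F/n\to1-\theta$ and $\mathrm{df}_R/n\to\omega((1-\theta^2)\tau^2/\sigma^2)$. In the intrinsic case, both $\tau$ and $\theta$ are to be computed with $B=0$.

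**Lemma 1.** *The map $\Psi$ is smooth, and (2) has at most one solution. At a solution, $\tau>\sigma$, $\theta<1$, and the Jacobian of $\Psi$ is invertible.*

The proof is in Appendix A.1. It follows that a solution persists, and varies smoothly, under small changes of $(\gamma,\sigma,\lambda)$.

## 3 Expansions for degrees of freedom

### 3.1 An expansion to all orders

**Assumption 1.** The penalty, $\lambda$, $F$ and the noise law do not depend on $n$, and:

1. $F$ and the noise law have finite moments of all orders;
2. system (2) has a solution at $\gamma=\gamma_0\in(0,\infty)$;
3. either $\gamma_0<1$, or reg is coercive, meaning $\mathrm{reg}(z)\to\infty$ as $|z|\to\infty$.

Part 2 is implicit in PDT. Part 1 strengthens their second-moment condition, and is automatic in the intrinsic case. Part 3 is discussed in Section 3.3.

**Theorem 2.** *Under Assumption 1, there are an open interval containing $\gamma_0$ and smooth functions $a_j,b_j$ on it with the following property. For every $K\ge0$, uniformly over $\gamma=p/n$ in the interval,*
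$$\mathrm{df}_F=n(1-\theta)+\sum_{j=0}^{K-1}\frac{a_j(\gamma)}{n^j}+O(n^{-K}),$$
$$\mathrm{df}_R=n\,\omega\Big(\frac{(1-\theta^2)\tau^2}{\sigma^2}\Big)+\sum_{j=0}^{K-1}\frac{b_j(\gamma)}{n^j}+O(n^{-K}),$$
*where $(\tau,\theta)$ solves (2) at $\gamma=p/n$.*

The case $K=0$ already says that the first-order formulas miss by a bounded number of parameters. The proof, in Appendices A.2–A.5, also expands the prediction error and the training error separately.

The proof writes each expectation as an integral over $\vartheta$ of a function of i.i.d. averages. The penalty enters only through the law of the summands. Their moments are smooth in $\vartheta$ even when the penalty is not, which is why kinks cause no loss.

### 3.2 The constant term

By Lemma 1, we may use $z=\Psi(\vartheta)$ as coordinates near the solution. Write $\partial_1,\partial_2$ for the partial derivatives in $z$. They act on $m$ by the chain rule and
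$$\tau\,\partial_\tau m=\iota g-m,\qquad \theta\,\partial_\theta m=\iota q. \tag{3}$$
With $\psi=(m^2,gm)$, define, at the solution,
$$V_{ab}=\gamma\operatorname{Cov}(\psi_a,\psi_b)+1\{a=b=2\}\frac{\sigma^2}{\tau^2},$$
$$w_a=\gamma\sum_{b=1}^2\operatorname{Cov}(\psi_b,\partial_b\psi_a)+1\{a=2\}\,\partial_2\frac{\sigma^2}{2\tau^2},$$
$$\mathcal L=\tfrac12\sum_{a,b}V_{ab}\,\partial_a\partial_b+\sum_a w_a\,\partial_a .$$

Next, let $(\bar\tau,\bar\theta)$ solve $\Psi=(\delta,\delta)$ with $\sigma^2$ replaced by $s$. This describes the problem with $\delta n$ samples and noise variance $s$. Set
$$\bar Q(\delta,s)=\bar\tau^2(\delta-\bar\theta^2),\qquad \bar R(\delta,s)=s\bar\theta,\qquad \mathcal N=-\partial_\delta-\partial_\delta^2+\tfrac12\kappa_4\,\partial_s^2 .$$
Here $\kappa_4=\mathbb E\varepsilon_1^4-3\sigma^4$, and $\mathcal N$ is evaluated at $(\delta,s)=(1,\sigma^2)$.

**Theorem 3.** *Let $\omega_*=\omega((1-\theta^2)\tau^2/\sigma^2)$ and $Q_1=\mathcal L[\tau^2(1-\theta^2)]+\mathcal N\bar Q$. The constant terms in Theorem 2 are*
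$$a_0=-\mathcal L\theta-\frac{\partial_2(\tau\theta)}{\tau}-\frac{\mathcal N\bar R}{\sigma^2},\qquad b_0=\frac{(1-\omega_*)^2Q_1/\sigma^2-\omega_*}{1+(1-\omega_*)^2}.$$

The proof is in Appendix A.6. Unlike the first-order formulas, the constants can involve the fourth moment of the noise.

### 3.3 The role of coercivity

**Proposition 4.** *Suppose $p\ge n\ge2$ and the minimizers of reg form a half-line. Then $\mathrm{opt}=\infty$ and $\mathrm{df}_R=n-1$, for every choice of minimizer in (1).*

The proof is in Appendix A.7. For nonnegative least squares with $\beta=0$, system (2) has the solution $\theta=\sigma^2/\tau^2=1-\gamma/2$ whenever $\gamma<2$. It predicts $\mathrm{df}_R/n\to\gamma/2$, which is false for $n\le p$ and $\gamma<2$. The theorem of PDT therefore needs an extra hypothesis. Their proof identifies the limit in probability of the optimism conditional on the training data, and that statement is unaffected.

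A noncoercive penalty not covered by Proposition 4 is either constant or fails to attain its infimum. In the first case, (2) has no solution for $\gamma\ge1$. In the second, (1) has no minimizer when $\ker X$ meets the positive orthant, an event of positive probability if $p>n$. Thus part 3 of Assumption 1 is necessary when $\gamma_0>1$.

## 4 Case studies

### 4.1 Ordinary and nonnegative least squares

Consider the intrinsic case with $\gamma<1$. Then $m=g$ for ordinary least squares and $m=g_+$ for nonnegative least squares. With $\alpha=\gamma\,\mathbb Em^2$, we have $\tau^2=\sigma^2/(z_1-\alpha)$, $\theta=z_2-\alpha$, $w=0$ and $\omega_*=\alpha$. Theorem 3 gives
$$a_0=0,\qquad \frac{Q_1}{\sigma^2}=\frac{\alpha}{(1-\alpha)^2}+\frac{\gamma\operatorname{Var}(m^2)-2\alpha}{(1-\alpha)^3}.$$
For ordinary least squares this yields $b_0=0$, as it must. For nonnegative least squares,
$$\mathrm{df}_R^{\,i}=\frac p2+\frac{\alpha}{2(1-\alpha)(1+(1-\alpha)^2)}+O(1/n),\qquad \alpha=\frac p{2n}.$$

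### 4.2 Ridge regression

For $\mathrm{reg}(z)=z^2/2$ we have $\iota=1/(1+\mu)$, and Theorem 3 gives
$$a_0=-\frac{\gamma\theta\iota^2(1-\iota)}{(1-\gamma\iota^2)^2}=-\frac\lambda2\Big(\frac{1+\gamma+\lambda}{\Delta}-\frac1{\sqrt\Delta}\Big),\qquad \Delta=(1+\gamma+\lambda)^2-4\gamma.$$
This agrees with the mean correction of Bai and Silverstein (2004) for the spectral statistic $x/(x+\lambda)$. At $p=n$ and $\lambda=1/2$, for instance, $\mathrm{df}_F=n/2-1/9+O(1/n)$. Together with Section 4.1, this shows that neither constant can be omitted.

### 4.3 Lasso regression

The penalty $|z|$ is coercive, so no restriction on $\gamma_0$ arises. With Gaussian noise, $\mathrm{df}_F$ is the expected support size (Zou, Hastie and Tibshirani, 2007). Hence
$$\mathbb E\|\hat\beta\|_0=p\,\mathbb P(|B+\tau g|>\mu)+a_0+O(1/n).$$
All ingredients of $a_0$ and $b_0$ reduce to truncated normal moments averaged over $B$.

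## 5 Discussion

For separable convex penalties and Gaussian features, degrees of freedom can be computed to within a vanishing fraction of one parameter. We have not treated correlated features, nonseparable penalties or the interpolation limit $\lambda=0$, nor sought the weakest moment conditions. Non-Gaussian features will require further terms, since even for ridge regression the constant depends on the fourth moment of the entries.

## Appendix A: Proofs

We call a quantity *negligible* if it is $O(n^{-K})$ for every $K$. An *expansion* is an asymptotic series in nonnegative integer powers of $1/n$. From now on, $\vartheta_*=(\tau_*,\theta_*)$ denotes the solution of (2). We write $(n)_k=n(n-1)\cdots(n-k+1)$, and $\varphi_p$ for the standard Gaussian density on $\mathbb R^p$.

### A.1 Smoothing, and proof of Lemma 1

Call a penalty *regular* if it is smooth and strongly convex, with bounded derivatives of every order at least two. To form $\mathrm{reg}_\eta$, take the Moreau envelope of reg with parameter $\eta$, convolve it with an even smooth density supported on $[-\eta^2,\eta^2]$, and add $\eta z^2/2$. This penalty is regular, and epi-converges to reg as $\eta\to0$.

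We use two facts about epi-convergent convex functions (Rockafellar and Wets, 1998, Chapters 7 and 12). Their proximal maps converge pointwise. If the limit has bounded sublevel sets, their minimizers stay bounded and accumulate only at minimizers of the limit.

Given $(B,g)$, let $I$ be Bernoulli with mean $\iota$.

**Lemma 5.** *All joint moments of $(u,q,I)$ are smooth in $\vartheta$. As $\eta\to0$, the law of $(u,q,I)$ under $\mathrm{reg}_\eta$ converges to its law under reg. The moments converge locally uniformly, with all derivatives.*

*Proof.* The proximal maps converge and are 1-Lipschitz, so their derivatives converge weak-$*$ in $L^\infty$. This gives convergence in law. Also $|u|+|q|\le C(1+|B|+|g|)$, uniformly for small $\eta$ and for $\vartheta$ in compact sets. So the moments are locally bounded and converge pointwise.

For a regular penalty, put $v=\tau\theta q=\lambda\,\mathrm{reg}'(B+u)$ and $D=\lambda\,\mathrm{reg}''(B+u)$. Then $\iota=\theta/(\theta+D)$. Given $B$, the pair $(u,I)$ has density
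$$\frac{1}{\tau\theta}\,\varphi_1\Big(\frac{v+\theta u}{\tau\theta}\Big)\,\theta^ID^{1-I}.$$
The $\vartheta$-gradient of its logarithm is a polynomial in $(u,v,I)$, with smooth coefficients that do not depend on the penalty. Each derivative of a moment is therefore a fixed linear combination of moments. All derivatives are thus locally bounded uniformly in $\eta$, and the Arzelà–Ascoli theorem finishes the proof. ∎

*Proof of Lemma 1.* Smoothness follows from Lemma 5. The proximal map is not constant, so $\mathbb Em^2>0$ and $\mathbb E\iota>0$. This gives $\tau>\sigma$ and $\theta<1$ at a solution.

Take two solutions, built from the same $(B,g)$, and put $\rho=\tau\theta$ and $\rho'=\tau'\theta'$. Since $\rho q\in\lambda\,\partial\mathrm{reg}(B+u)$, monotonicity and (2) give
$$0\le\gamma\,\mathbb E(\rho q-\rho'q')(u-u')=-(\rho-\rho')^2-\frac{\rho\tau'+\rho'\tau}{2}\Big[\Big(\frac\sigma\tau-\frac\sigma{\tau'}\Big)^2+\gamma\,\mathbb E(m-m')^2\Big].$$
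So the two solutions coincide.

The derivatives of $\Psi$ can be computed from (3). This is immediate for regular penalties, and follows in general from Lemma 5. Apply $\tau\partial_\tau-\theta\partial_\theta$ and $\theta\partial_\theta$ to $(\Psi_1/2,\ \Psi_2-\Psi_1/2)$. At a solution, $\gamma\,\mathbb Eqm=\sigma^2/\tau^2-\theta$, and the resulting matrix is
$$\begin{pmatrix}-\sigma^2/\tau^2-\gamma\,\mathbb E(1-\iota)m^2&\gamma\,\mathbb E\iota mq\\ \gamma\,\mathbb E\iota mq&\theta+\gamma\,\mathbb E\iota q^2\end{pmatrix}.$$
Its determinant is negative. ∎

### A.2 Uniqueness and crude bounds

Define
$$A=\|\hat\beta-\beta\|/\sqrt n,\qquad \rho=\|r\|/\sqrt n,\qquad \xi=\varepsilon^\top r/(n\rho).$$
Then $\mathrm{opt}=\sigma^2+\mathbb E(A^2-\rho^2)$ and $\mathrm{df}_F=n-n\,\mathbb E[\rho\xi]/\sigma^2$. We set $\xi=0$ when $r=0$.

**Lemma 6.** *Almost surely, either $r=0$ or the minimizer in (1) is unique. Under Assumption 1, for large $n$ and $\gamma$ near $\gamma_0$,*
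$$\mathbb E[A^4+\rho^4\mid\varepsilon]\le n^C(1+\|\varepsilon\|)^C.$$

*Proof.* For uniqueness we adapt the general position argument of Tibshirani (2013). All minimizers share the same residual. If two of them differ in coordinate $j$, then $(X^\top r)_j/\lambda$ is the slope of reg on a nondegenerate interval. There are countably many such slopes. The difference of the minimizers lies in $\ker X$, so it has at least $n+1$ nonzero entries. Hence $X_S^\top r=c$ for some $S$ with $|S|=n+1$ and some $c$ in a fixed countable set. Almost surely, no nonzero such $c$ lies in the row space of $X_S$. Thus $c=0$ and $r=0$.

For the bound, fix $z_0$ with $\mathrm{reg}(z_0)<\infty$. The minimum in (1) is at most $\frac12\|y-z_0X\mathbf 1\|^2+\lambda p\,\mathrm{reg}(z_0)$, which controls $\rho$. A coercive penalty satisfies $\mathrm{reg}(z)\ge c|z|-C$, so in that case it also controls $A$.

If instead $\gamma_0<1$, use $\|\hat\beta-\beta\|^2\le\|\varepsilon-r\|^2\operatorname{tr}(X^\top X)^{-1}$. Each diagonal entry of this inverse has the law of $n/\chi^2_{n-p+1}$, so Hölder's inequality gives the claim. ∎

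### A.3 An integral formula

In this subsection $n\ge4$, and $\varepsilon$ is fixed with $\|\varepsilon\|^2=n\sigma^2$. A *test function* is a continuous $f(A,\rho,\xi)$ that vanishes unless $(A,\rho)$ lies in some compact subset of $(0,\infty)^2$.

Under $\mathbb E_\vartheta$, let $(u_j,q_j,I_j)_{j\le p}$ be i.i.d. copies of $(u,q,I)$, and let $u,q$ denote the corresponding vectors. Inside $\mathbb E_\vartheta$, we set
$$A=\frac{\|u\|}{\sqrt n},\quad \rho=\tau\theta,\quad \xi=\rho+\frac{q^\top u}n,\quad S=\{j:I_j=1\},\quad k=|S|.$$
With $T^2=\sigma^2+A^2$ and $\Lambda(x)=(x-1-\log x)/2\ge0$, put
$$\zeta=\frac{T^2(\sigma^2-\xi^2)}{\sigma^2A^2},\qquad \nu=\frac1{A^2}-\frac{n(\sigma^2-\xi^2)}{(n-1)A^4},$$
$$J=\Big(1-\frac kn+\frac{\|q_S\|^2}n\Big)\Big(1-\nu\frac{\|u_S\|^2}n\Big)+\nu\Big(\frac{q_S^\top u_S}n\Big)^2,$$
$$\Phi_0=\Lambda(T^2/\tau^2)+\Lambda(\zeta)+\frac{(\xi-\sigma^2/\tau)^2}{2\sigma^2}.$$
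Let $\mathrm{Poi}_t$ be the Poisson mass function with mean $t$. Finally, set $c_n=2(n/2)^{(n-1)/2}/\Gamma((n-1)/2)$ and $C_n=2ne^{-n/2}c_n$.

**Lemma 7.** *If reg is coercive or $p<n$, then for every test function $f$,*
$$\mathbb Ef=C_n\iint\mathbb E_\vartheta\Big[f\,1\{|\xi|<\sigma\}\,\frac{\sigma^2AJ}{(\sigma^2-\xi^2)^{3/2}}\,e^{-n\Phi_0}\,\mathrm{Poi}_{n\theta}(n-k)\Big]\frac{d\tau\,d\theta}{\tau\theta}. \tag{4}$$

*Proof.* First let the penalty be regular, and condition on $\beta$.

*The gradient at a fixed point.* Fix $u\ne0$. Put $e=u/\|u\|$, $r=\varepsilon-Xu$, $\rho=\|r\|/\sqrt n$ and $q=X^\top r/\rho$. Then $r\sim N(\varepsilon,A^2I_n)$, and $\xi=\varepsilon^\top r/(n\rho)$ equals $\rho+q^\top u/n$. Hence $e^\top q=\sqrt n(\xi-\rho)/A$. The component of $q$ orthogonal to $e$ is standard Gaussian and independent of $r$. Polar coordinates for $r$, with axis $\varepsilon$, show that $(\rho,q)$ has density
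$$\pi_u(\rho,q)=\frac{c_n}\sigma\Big(\frac\rho A\Big)^{n-1}\Big(1-\frac{\xi^2}{\sigma^2}\Big)_+^{(n-3)/2}e^{-n(\sigma^2-\xi^2)/(2A^2)}\,\varphi_p(q).$$

*The Hessian.* If $W$ is Wishart with $N-1$ degrees of freedom and covariance $\Omega$, the Cauchy–Binet formula gives, for $|S|=k\ge1$,
$$\mathbb E\det(qq^\top+W)_{SS}=(N-1)_k\det\Omega_{SS}+(N-1)_{k-1}\,q_S^\top\operatorname{adj}(\Omega_{SS})\,q_S. \tag{5}$$

Let $P$ project onto $r^\perp$, so that $nX^\top X=qq^\top+nX^\top PX$. Given $(r,q)$, the vector $a=\sqrt nPXe=P\varepsilon/A$ is fixed, with $\|a\|^2=n(\sigma^2-\xi^2)/A^2$. The restriction of $\sqrt nPX$ to $e^\perp$ is a standard Gaussian map into $r^\perp$.

By Cauchy–Binet, each principal minor of $X^\top X$ is a polynomial of degree at most two in $a$. Its conditional mean is invariant under orthogonal transformations of $a$ within $r^\perp$, so it is affine in $\|a\|^2$. We may therefore replace $a$ by an isotropic Gaussian vector in $r^\perp$ with the same mean square. Then (5) applies with $N=n$ and $\Omega=I_p-\nu uu^\top/n$. With $D=\operatorname{diag}(\lambda\,\mathrm{reg}''(\beta_j+u_j))$, we obtain
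$$\mathcal D:=\mathbb E[\det(D+X^\top X)\mid\rho,q]=\sum_S\frac{(n)_k}{n^k}\,J\prod_{j\notin S}D_j .$$

*Change of variables.* The gradient of the objective, $u\mapsto\lambda\,\mathrm{reg}'(\beta+u)-X^\top r$, is a diffeomorphism with Jacobian $D+X^\top X$. Its inverse at $x$ minimizes the objective tilted by $-x^\top u$. Changing variables and taking expectations shows that, for almost every $x$, the tilted minimizer satisfies
$$\mathbb Ef=\iint f\,\rho^{-p}\,\pi_u(\rho,q)\,\mathcal D\;du\,d\rho,\qquad q=\frac{\lambda\,\mathrm{reg}'(\beta+u)-x}\rho. \tag{6}$$
Both sides are continuous in $x$, so (6) holds at $x=0$.

*Factorization.* Insert into (6) the identity
$$1=\frac{2n^ne^{-n}}{\Gamma(n)}\int_0^\infty e^{-2n\Lambda(T^2/\tau^2)}\frac{d\tau}\tau .$$
For fixed $(\tau,\rho)$, put $\theta=\rho/\tau$ and substitute $g=q+u/\tau$. This means $u_j=\mathrm{prox}(\beta_j+\tau g_j;\lambda/\theta)-\beta_j$. We have
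$$\rho^{-p}\prod_{j\notin S}D_j\,du=\theta^{-k}\prod_{j\in S}\iota_j\prod_{j\notin S}(1-\iota_j)\,dg,$$
$$\varphi_p(q)=\varphi_p(g)\,e^{n(\xi-\rho)/\tau+nA^2/(2\tau^2)},\qquad \frac{(n)_k}{(n\theta)^k}=\frac{n!\,e^{n\theta}}{(n\theta)^n}\mathrm{Poi}_{n\theta}(n-k).$$
The exponents combine according to
$$\frac12\log\frac{\tau^2(\sigma^2-\xi^2)}{\sigma^2A^2}+\frac\xi\tau+\frac{A^2}{2\tau^2}-\frac{\sigma^2-\xi^2}{2A^2}-2\Lambda\Big(\frac{T^2}{\tau^2}\Big)=\frac12-\Phi_0 .$$
Averaging over $\beta$ gives (4).

*General penalties.* Apply (4) to $\mathrm{reg}_\eta$ and let $\eta\to0$. On the left, the residuals converge, and by Lemma 6 the minimizers converge when $r\ne0$. So the left side converges.

On the right, note that $\zeta^{-3/2}e^{-n\Lambda(\zeta)}\le e^{3/2}$. The bracket in (4) is thus a continuous function of $(u_j,q_j,I_j)_{j\le p}$, bounded in absolute value by
$$C\big(1+\tau^{-2}+\|g\|^2/n\big)\,e^{-n\Lambda(T^2/\tau^2)}\,\mathrm{Poi}_{n\theta}(n-k). \tag{7}$$
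It vanishes unless $T$ and $\tau\theta$ lie in a compact subset of $(0,\infty)$. Lemma 5 and dominated convergence complete the proof. ∎

### A.4 A Laplace expansion for averages

For $\vartheta\in\mathbb R^2$ near $\vartheta_*$, let $Y_1,\dots,Y_p$ be i.i.d. in $\mathbb R^d$ under $\mathbb E_\vartheta$, with all moments finite and smooth in $\vartheta$. Put $\bar Y=n^{-1}\sum_jY_j$, $M(\vartheta)=\gamma\,\mathbb E_\vartheta Y_1$ and $o=(\vartheta_*,M(\vartheta_*))$.

**Lemma 8.** *Let $\Phi\ge0$ be smooth near $o$, with $\Phi(o)=0$ and $\Phi(\vartheta,M(\vartheta))\ge c|\vartheta-\vartheta_*|^2$. If $G$ is smooth and supported close enough to $o$, then*
$$n\int\mathbb E_\vartheta\big[(Ge^{-n\Phi})(\vartheta,\bar Y)\big]\,d\vartheta$$
*has an expansion with the following properties.*

1. *Each coefficient is a linear combination of derivatives of $G$ at $o$. The leading one is a multiple of $G(o)$.*
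2. *The weights in these combinations depend continuously on finitely many derivatives of $\Phi$ at $o$ and of the moments at $\vartheta_*$.*
3. *If the data depend smoothly on further parameters, including $\gamma$, the expansion is locally uniform and its coefficients are smooth.*

*Proof.* Put $h=n^{-1/2}$, $\vartheta=\vartheta_*+ht$, $Z=(\bar Y-M(\vartheta))/h$ and
$$f_h(t,z)=(Ge^{-\Phi/h^2})\big(\vartheta_*+ht,\ M(\vartheta_*+ht)+hz\big).$$
The quantity to be expanded is $\int\mathbb Ef_h(t,Z)\,dt$.

*Edgeworth step.* Let $\mathrm{cum}_l(x)$ be the $l$th cumulant of $x^\top Y_1$. Define polynomials $P_j$ by the formal identity
$$\exp\Big(\sum_{l\ge3}\gamma h^{l-2}\,\mathrm{cum}_l(x)/l!\Big)=\sum_{j\ge0}h^jP_j(x).$$
Then $\deg P_j\le3j$ and $P_j(-x)=(-1)^jP_j(x)$. Let $Z_0$ be centered Gaussian with the same, possibly singular, covariance as $Z$. For every $L$ and all $x\in\mathbb R^d$,
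$$\Big|\mathbb Ee^{ix^\top Z}-\mathbb Ee^{ix^\top Z_0}\sum_{j<L}h^jP_j(ix)\Big|\le C_L\big(h(1+|x|)^3\big)^L.$$
When $h(1+|x|)^3$ is below a small constant, this follows by Taylor expansion of the logarithm of the characteristic function. Otherwise it follows by bounding each term on the left.

Since $\Phi\ge0$, we have $|\nabla\Phi|^2\le C\Phi$ on the support of $G$. Hence each $z$-derivative of $f_h$ is bounded uniformly in $h$. Also, $f_h$ is supported in $|t|+|z|\le C/h$. Fourier inversion in $z$ gives
$$\int\mathbb Ef_h(t,Z)\,dt=\sum_{j<L}h^jH_j(h)+O(h^{L-d-2}),\qquad H_j(h)=\int\mathbb E\,(P_j(\nabla_z)f_h)(t,Z_0)\,dt.$$
Here $P_j$ and the covariance of $Z_0$ are evaluated at $\vartheta_*+ht$.

*Laplace step.* The function $\tilde\Phi(a,b)=\Phi(\vartheta_*+a,M(\vartheta_*+a)+b)$ vanishes at zero together with its gradient. Near zero, it satisfies $\tilde\Phi\ge\max(0,\,c'|a|^2-C|b|^2)$. By Taylor's formula with integral remainder, $f_h$ extends smoothly to zero and negative $h$. Each of its derivatives is bounded by a polynomial in $(t,z)$ times $\min(1,e^{-c'|t|^2+C|z|^2})$. For every $K$, this last factor is at most $C_K(1+|z|)^K(1+|t|)^{-K}$.

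For a smooth path of covariances $\Sigma_h$, singular or not, and a smooth $\phi$ whose derivatives grow polynomially,
$$\frac d{dh}\mathbb E\phi(Z_0)=\frac12\operatorname{tr}\big(\Sigma_h'\,\mathbb E\nabla^2\phi(Z_0)\big).$$
Dominated convergence now shows that $H_j$ is smooth near $h=0$, jointly with any further parameters.

The substitution $(t,Z_0)\mapsto(-t,-Z_0)$ gives $H_j(-h)=(-1)^jH_j(h)$. So $h^jH_j(h)$ is even, and its Taylor series is a series in $1/n$. Each Taylor coefficient has the form
$$\int\mathbb E\Big[\mathrm{poly}(t,Z_0)\exp\big(-\tfrac12(t,Z_0)^\top\nabla^2\tilde\Phi(0)(t,Z_0)\big)\Big]dt .$$
The polynomial is linear in the derivatives of $G$ at $o$, and its coefficients are built from the derivatives listed in the lemma. For the leading term it equals $G(o)$. Since $L$ is arbitrary, all claims follow. ∎

### A.5 Proof of Theorem 2

In Steps 1–3, $\varepsilon$ is fixed with $\|\varepsilon\|^2=n\sigma^2$. The expansions are uniform for $(\gamma,\sigma,\lambda)$ in a small neighborhood of the given values. Put
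$$x_*=\big(\sqrt{\tau_*^2-\sigma^2},\ \tau_*\theta_*,\ \sigma^2/\tau_*\big).$$

**Step 1: smooth test functions.** The bracket in (4) is a function of $\vartheta$ and $\bar Y$, where
$$Y=(u^2,\ qu,\ I,\ Iu^2,\ Iqu,\ Iq^2).$$
At $\bar Y=M(\vartheta)$,
$$T^2/\tau^2=\Psi_1(\vartheta),\qquad \theta+k/n=\Psi_2(\vartheta). \tag{8}$$
At $o$, we have in addition $(A,\rho,\xi)=x_*$ and $\zeta=1$.

Only a neighborhood of $o$ contributes to (4). By (7), values of $\tau$ outside a large compact subset of $(0,\infty)$ contribute an exponentially small amount. So we may confine $\vartheta$ to a compact set. There, for any fixed $\eta>0$, the event $|\bar Y-M(\vartheta)|>\eta$ has negligible probability, because all moments are bounded. By (7) and Cauchy–Schwarz, its contribution is negligible.

Now suppose $\vartheta$ stays away from $\vartheta_*$ and $|\bar Y-M(\vartheta)|\le\eta$, with $\eta$ small. By (8) and uniqueness, either $T^2/\tau^2$ or $\theta+k/n$ stays away from 1. Then the product of the last two factors in (7) is exponentially small.

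We may thus insert a smooth cutoff around $o$. On its support, $\kappa=1-k/n$ is close to $\theta_*>0$. Stirling's series gives
$$\mathrm{Poi}_{n\theta}(n\kappa)\sim(2\pi n\kappa)^{-1/2}e^{-n\Phi_1}\Big(1-\frac1{12n\kappa}+\cdots\Big),\qquad \Phi_1=\kappa\log\frac\kappa\theta-\kappa+\theta .$$
Both $n^{-3/2}C_n$ and $J$ also have expansions. The phase $\Phi=\Phi_0+\Phi_1$ is nonnegative and vanishes at $o$. By (8) and Lemma 1,
$$\Phi(\vartheta,M(\vartheta))\ge c|\Psi(\vartheta)-(1,1)|^2\ge c'|\vartheta-\vartheta_*|^2 .$$
Lemma 8 therefore yields
$$\mathbb Ef\sim\sum_{j\ge0}n^{-j}L_jf. \tag{9}$$
Each $L_jf$ is a linear combination of derivatives of $f$ at $x_*$, with weights smooth in $(\gamma,\sigma,\lambda)$, and $L_0f=f(x_*)L_01$.

**Step 2: no mass is lost.** We claim that
$$L_01=1,\qquad L_j1=0\quad(j\ge1). \tag{10}$$

Suppose first that the penalty is regular, with minimizer $z_0$. The optimality condition reads
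$$(\bar D+X^\top X)(\hat\beta-\beta)=X^\top\varepsilon-\lambda\,\mathrm{reg}'(\beta),$$
where $\bar D$ is diagonal, with entries between two positive constants. Here $X^\top\varepsilon\sim N(0,\sigma^2I_p)$ is independent of $\beta$. Outside an event of negligible probability, $\|X\|_{\rm op}\le C$ and the right side has norm between $c\sqrt n$ and $C\sqrt n$. Hence $c\le A\le C$ and $\rho\le C$.

Strong convexity also gives $\|\hat\beta-z_0\mathbf 1\|\le C\|X^\top r\|$, and so $\|y-z_0X\mathbf 1\|\le C\|r\|$. The component of $y-z_0X\mathbf 1$ along $\varepsilon$ exceeds $\sigma\sqrt n/2$, except with negligible probability. Hence $\rho\ge c$.

Thus some test function equal to 1 near $x_*$ has mean 1, up to a negligible error. Comparing with (9) along sequences with $p/n$ constant proves (10) for rational $\gamma$. Continuity gives it for all $\gamma$.

For a general penalty, Lemmas 1 and 5 show that the system for $\mathrm{reg}_\eta$ has a solution for small $\eta$, converging to $\vartheta_*$. By Lemmas 5 and 8, the corresponding weights in $L_j$ converge as well. So (10) passes to the limit.

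**Step 3: removing the cutoff.** Let $0\le\chi\le1$ be a smooth test function equal to 1 near $x_*$. By (9) and (10), $\mathbb E(1-\chi)$ is negligible. By Lemma 6 and Cauchy–Schwarz, multiplying $A^2$, $\rho^2$ or $\rho\xi$ by $\chi$ changes its mean negligibly. Each of these three means therefore has an expansion with smooth coefficients. The leading terms are $\tau_*^2-\sigma^2$, $\tau_*^2\theta_*^2$ and $\sigma^2\theta_*$.

**Step 4: averaging over the noise.** Now let $\varepsilon$ be random, and put $s=\|\varepsilon\|^2/n$. The event that $s$ leaves a fixed neighborhood of $\sigma^2$ has negligible probability. By Lemma 6, it also makes a negligible contribution.

On the complement, apply Step 3 at noise level $s$ and expand the coefficients around $\sigma^2$. Each $\mathbb E(s-\sigma^2)^l$ is a polynomial in $1/n$, and $\mathbb E|s-\sigma^2|^l=O(n^{-l/2})$. We obtain expansions
$$\mathrm{opt}=\tau_*^2(1-\theta_*^2)+\frac{Q^{(1)}}n+\cdots,\qquad \mathbb E\rho\xi=\sigma^2\theta_*+\frac{R^{(1)}}n+\cdots. \tag{11}$$
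For given $\sigma^2$, the noise law enters $Q^{(1)}$ and $R^{(1)}$ only through the terms $\frac12\operatorname{Var}(\varepsilon_1^2)\,\partial_s^2\bar Q$ and $\frac12\operatorname{Var}(\varepsilon_1^2)\,\partial_s^2\bar R$.

Finally, $\omega_n(x)/n$ is the root $z$ of $x=z+z/(1-z-1/n)$, so it is smooth in $(x,1/n)$. This proves Theorem 2. Implicit differentiation gives
$$a_0=-\frac{R^{(1)}}{\sigma^2},\qquad b_0=\frac{(1-\omega_*)^2Q^{(1)}/\sigma^2-\omega_*}{1+(1-\omega_*)^2}. \tag{12}$$
∎

### A.6 Proof of Theorem 3

By (12), we must show that
$$Q^{(1)}=Q_1,\qquad R^{(1)}=\sigma^2\mathcal L\theta+\sigma^2\,\partial_2(\tau\theta)/\tau+\mathcal N\bar R. \tag{13}$$
Step 4 accounts for the $\kappa_4$ terms, so we may take the noise to be Gaussian. By Lemmas 5 and 8, both sides of (13) are continuous as $\mathrm{reg}_\eta\to\mathrm{reg}$. So we may also take the penalty to be regular.

Let $\chi$ be a compactly supported smooth test function equal to 1 near $x_*$. Let $f$ be $\chi\cdot(\sigma^2+A^2-\rho^2)$ or $\chi\cdot\rho\xi$. Correspondingly, let $(\bar f,f^{(1)})$ be $(\bar Q(\cdot,\sigma^2),Q^{(1)})$ or $(\bar R(\cdot,\sigma^2),R^{(1)})$. We compute one average of $f$ in two ways.

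**Averaging over the sample size.** Give $X$ a number $N=\delta n$ of rows. Keep the entry variance $1/n$, and keep $n$ in the definitions of $A,\rho,\xi$. Multiplying $X$ and $y$ by $\delta^{-1/2}$ returns us to the standard model, with parameters $(\gamma,\sigma^2,\lambda)/\delta$. In terms of $\theta=\lambda/\mu$, its system is $\Psi=(\delta,\delta)$. By Appendix A.5, uniformly for $\delta$ near 1,
$$\mathbb E_Nf=\bar f(\delta)+f_1(\delta)/n+O(n^{-2}),$$
where $f_1$ is smooth and $f_1(1)=f^{(1)}$.

Draw $U\sim N(\sqrt n,1)$, conditioned to be positive. Given $U$, let $N-1$ be Poisson with mean $\sqrt nU$. Up to negligible errors, $\mathbb E(N-n)=1$ and $\mathbb E(N-n)^2=2n+1$. Also $\mathbb E|N-n|^l=O(n^{l/2})$ for every $l$. Therefore
$$\mathbb E\,\mathbb E_Nf=\bar f(1)+\frac{f^{(1)}+\bar f'(1)+\bar f''(1)}n+O(n^{-3/2}). \tag{14}$$

**Averaging the density.** Fix $\beta$ and $u$, and define $r,\rho,q,T$ as in Appendix A.3. Put $\Omega=I_p-uu^\top/(nT^2)$. With Gaussian noise and $N$ rows, conditioning on $r$ gives
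$$\|r\|/T\sim\chi_N,\qquad q\mid r\sim N\Big(-\frac{\|r\|\,u}{\sqrt n\,T^2},\ \Omega\Big),\qquad nX^\top X=qq^\top+W.$$
Here $W$ is an independent Wishart matrix with $N-1$ degrees of freedom and covariance $\Omega$.

Given $N$, the density of $U$ is proportional to $U^{N-1}e^{-U^2/2}$. So we may identify $U$ with $\|r\|/T$. Since $\mathbb E[(N-1)_k\mid U]=(\sqrt nU)^k$, formula (5) yields
$$\mathbb E[\det(D+X^\top X)\mid U,q]=\det\big(D+qq^\top/n+U\Omega/\sqrt n\big). \tag{15}$$

Now take independent standard Gaussians $g\in\mathbb R^p$ and $g_0\in\mathbb R$. Consider the strongly convex function
$$u\mapsto\tfrac12T^2U_+^2+\lambda\sum_j\mathrm{reg}(\beta_j+u_j),\qquad U=\sqrt n-\frac{g^\top u/\sqrt n+\sigma g_0}T. \tag{16}$$
Set $q=g-u/T$ and $\rho=TU/\sqrt n$. For fixed $u$ and conditionally on $U>0$, the pair $(U,q)$ has the same law as above. Where $U>0$, the gradient of (16) is $\lambda\,\mathrm{reg}'(\beta+u)-\rho q$, and its Hessian is the matrix on the right of (15).

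The change of variables leading to (6) therefore produces the same integral for both problems, apart from the factor $\mathbb P(U>0)$. Thus, up to a negligible error, (14) is also the mean of $f$ at the minimizer of (16), with $\xi=\rho+q^\top u/n$.

**Expanding the minimizer of (16).** Build $m_j(\vartheta)$ and $\psi^{(j)}(\vartheta)$ from $(\beta_j,g_j)$. The vector $u_j=\tau m_j(\vartheta)$ is stationary for (16), and hence is its minimizer, whenever
$$\Psi(\vartheta)+n^{-1/2}\,\Xi(\vartheta)=(1,1),\qquad \Xi=n^{-1/2}\sum_j(\psi^{(j)}-\mathbb E\psi)+(0,\ \sigma g_0/\tau). \tag{17}$$
At such a point $T=\tau$ and $\rho=\tau\theta$, so
$$\sigma^2+A^2-\rho^2=\tau^2(1-\theta^2),\qquad \rho\xi=\sigma^2\theta-\sigma\tau\theta g_0/\sqrt n .$$

For a regular penalty, all $\vartheta$-derivatives of $\psi$ are polynomially bounded in $(B,g)$. By the Rosenthal and Sobolev inequalities, the $C^2$ norm of $\Xi$ near $\vartheta_*$ has bounded moments of every order. Outside an event of negligible probability, both this norm and $|g_0|$ are at most $n^{1/4}$.

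In the coordinates $z=\Psi(\vartheta)$, equation (17) is then the fixed point equation of a contraction near $(1,1)$. Its solution is
$$z=(1,1)-n^{-1/2}\,\Xi+n^{-1}\sum_b\Xi_b\,\partial_b\Xi+O(n^{-3/2}).$$
The terms are evaluated at $(1,1)$, and the remainder bound holds in every $L^l$.

By definition, $\mathbb E\,\Xi=0$, $\mathbb E\,\Xi_a\Xi_b=V_{ab}$, $\sum_b\mathbb E\,\Xi_b\partial_b\Xi_a=w_a$ and $\mathbb E\,g_0\Xi=(0,\sigma/\tau)$. By Taylor expansion, the coefficients of $1/n$ in the two means are
$$\mathcal L[\tau^2(1-\theta^2)]\qquad\text{and}\qquad\sigma^2\mathcal L\theta+\sigma^2\,\partial_2(\tau\theta)/\tau .$$
Comparing with (14) proves (13). ∎

### A.7 Proof of Proposition 4

After reflecting and shifting $b$ and $\beta$, we may assume that the half-line is $[0,\infty)$. Let $X_j$ be the columns of $X$. Condition on $\beta$, on $\varepsilon\ne0$ and on $X_2,\dots,X_n$. Let $a$ be the unit normal to these columns with $a^\top\varepsilon>0$, and write
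$$X_1=ta-\sum_{j=2}^nc_jX_j .$$
With positive probability, all $c_j>0$, $a^\top X_j\le0$ for $j>n$, and $|\sum_{j>n}\beta_ja^\top X_j|\le a^\top\varepsilon/4$. Fix such values. The coordinate $t\sim N(0,1/n)$ is independent of them.

For all small $t>0$, we have $a^\top y\ge a^\top\varepsilon/2$. The solution of $\sum_{j\le n}b_jX_j=y$ has $b_1=a^\top y/t$ and $b_j=c_jb_1+O(1)>0$ for $2\le j\le n$. Zero residual and minimal penalty can therefore be attained together. So every minimizer satisfies $\hat\beta\ge0$ and $X\hat\beta=y$.

Taking the inner product with $a$ gives $t\hat\beta_1\ge a^\top\varepsilon/2$. Since $t^{-2}$ is not integrable at zero, $\mathbb E\|\hat\beta-\beta\|^2=\infty$. The training error has finite mean, because $\|r\|\le\|y\|$. Hence $\mathrm{opt}=\infty$. ∎
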